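\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{Ex}[theorem]{Example}
\newtheorem{Assumption}[theorem]{Assumption}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\NF}{\mathrm{N}_{\mathrm{F}}}
\newcommand{\Lp}{\mathrm{L}}
\newcommand{\PC}{\mathrm{PC}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Quasilinear impulsive evolution inclusions]{Approximate controllability of quasilinear functional impulsive evolution inclusions in Banach spaces, with measurable coefficients in one space dimension}
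\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{approximate controllability, impulsive functional differential inclusion, quasilinear equation, unique continuation, total positivity}
\subjclass[2020]{93B05, 34K09, 34K45, 35K59, 35B60}

\begin{abstract}
We study impulsive evolution inclusions with infinite delay whose principal operator depends on the history of the unknown. The multi-valued term is integrably bounded and upper hemicontinuous, with convex weakly compact values, and the impulses are bounded and continuous. First, we prove approximate controllability in an arbitrary Banach space. We assume that the evolution families obtained by freezing the trajectory are equicontinuous, collectively compact and continuous in the trajectory, and that the frozen linear systems are approximately controllable with uniformly bounded cost. This extends a theorem of Arora, Mohan and Dabas, in which the operators are prescribed and the space is reflexive. Next, we show that the controllability assumption is automatic for the Dirichlet operators $\partial_\xi(a\,\partial_\xi)+c$ on a bounded interval, controlled on any subinterval. Here $a$ and $c$ are real, bounded and merely measurable in both time and space, and $a$ is bounded away from zero. The proof rests on an interpolation inequality at a single time, which we derive from total positivity. Consequently, the corresponding quasilinear inclusion, with coefficients continuous in the present and delayed states, is approximately controllable in $\mathrm{L}^2$ in any time and for data of any size. Without the multi-valued term and the impulses, it is also null controllable.
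\end{abstract}
\maketitle

\section{Introduction}

Diffusion processes are often exposed to sudden interventions and influenced by their own past. Impulses and delay terms model these two effects, while set-valued right-hand sides describe relays and uncertain sources. Frequently the diffusivity itself is determined by present and past values of the state, and then the model is quasilinear.

Because of smoothing, one cannot expect to steer such a process to every target. One asks instead for approximate controllability, that is, density of the reachable set. Its stability under nonlinear perturbations of lower order was studied by Naito and Seidman \cite{NS}, by Fabre, Puel and Zuazua \cite{FPZ} and by Mahmudov \cite{Ma}, among others.

For inclusions in Hilbert spaces we refer to Rykaczewski \cite{Ry} and to Grudzka and Rykaczewski \cite{GR}. Arora, Mohan and Dabas \cite[Theorem 4.9]{AMD} treated non-autonomous impulsive inclusions with infinite delay in separable reflexive spaces. They showed that approximate controllability passes from the linear system to the inclusion when the evolution family is compact and the perturbations are bounded. Recently, Jindal, Arora and Mohan \cite{JAM} considered neutral inclusions in spaces with uniformly convex dual.

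In these works the principal operator is known in advance, and controllability of the linear part is a hypothesis. In \cite{AMD} the operator is moreover H\"older continuous in time, the model being $a(t)\partial_\xi^2$ on an interval. If $a$ depends on the state, there is a serious obstacle. The cost of control must be bounded independently of the unknown trajectory, and the only information on $a$ that is independent of the trajectory is $a_0\le a\le a_1$. The usual Carleman estimates \cite{FI} involve derivatives of $a$. Coefficients of bounded variation \cite{FZ} and measurable coefficients \cite{AE} have been handled in one dimension, but these two results require $a$ to be independent of time. Accordingly, the results for quasilinear equations in \cite{Be,LZ} are local.

Motivated by this, we consider the inclusion
\begin{equation}\label{sys}
\left\{
\begin{aligned}
x'(t)&\in \mathrm{A}(t,x_t)x(t)+\B u(t)+\F(t,x_t),\quad t\in J=[0,T],\ t\ne\tau_k,\\
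\Delta x|_{t=\tau_k}&=I_k(x(\tau_k)),\quad k=1,\dots,m,\\
x_0&=\phi\in\mathcal{B}.
\end{aligned}\right.
\end{equation}
Here the state space $\X$ and the control space $\mathbb{U}$ are real Banach spaces, $u\in\Lp^2(J;\mathbb{U})$, $0<\tau_1<\dots<\tau_m<T$, and $x_t(\vartheta)=x(t+\vartheta)$ for $\vartheta\le0$. We keep the assumptions of \cite{AMD} on $\F$ and $I_k$, and we improve their theorem in two ways.

\begin{enumerate}
\item The principal operator may depend on the history, the space need not be reflexive, and finitely many coordinates of the target are attained exactly (Theorem \ref{main}). The compactness and controllability assumptions of \cite{AMD} are now imposed uniformly on the frozen linear systems, which must depend continuously on the trajectory. Uniformity of the controllability assumption cannot be omitted (Remark \ref{uniformity}).
\item For scalar, uniformly parabolic Dirichlet operators $\partial_\xi(a\,\partial_\xi)+c$ on a bounded interval, with bounded coefficients and control on a subinterval $\omega$, the controllability assumption and all regularity in $(t,\xi)$ are removed. The coefficients may depend continuously on the present and delayed states, and no smallness is required (Theorem \ref{main1d}).
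\end{enumerate}

The second result comes from the inequality
\[
\|y(t)\|_{\Lp^2}\le e^{C/t^3}\,\|y(t)\|_{\Lp^2(\omega)}^{\theta}\,\|y(0)\|_{\Lp^2}^{1-\theta}
\]
for solutions of the linear equation (Theorem \ref{interp}). Its constants depend on the coefficients only through their bounds. It also gives null controllability (Corollaries \ref{obs} and \ref{null}). We know of no earlier proof of this inequality, or of approximate controllability, for a diffusivity that is merely measurable in both variables.

Several ingredients are borrowed. Freezing the coefficients and applying a fixed point theorem is the method of \cite{FPZ}, and exact finite-dimensional constraints appear in \cite{Zu}. Taking the selection as an unknown of the fixed point problem is also done in \cite{JAM}. We use the determinants of Karlin and McGregor \cite{KM}, the oscillation theory of Kellogg, Gantmacher and Krein \cite{GK,Pi}, and a logarithmic functional of the kind introduced by Nash \cite{Na}. The link between sign changes and smallness goes back to Landis \cite{La}, and the balance between low modes and dissipation to Lebeau and Robbiano \cite{LR}. The new step is to replace eigenfunctions by singular vectors of the evolution operator, and to bound singular values from below through exterior powers.

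The paper is arranged as follows. Section \ref{pre} contains the preliminaries. Section \ref{exist} gives a fixed point principle and the existence of mild solutions, and Section \ref{ac} the abstract controllability theorem. Section \ref{meas} deals with linear equations with measurable coefficients. Section \ref{app} contains the applications.

\section{Preliminaries}\label{pre}

We write $\PC(J;\X)$ for the space of functions that are continuous except at the points $\tau_k$, where they are left continuous and have right limits. It carries the supremum norm. The pairing of $\X$ with $\X^*$ is $\langle\cdot,\cdot\rangle$.

\subsection{Multi-valued maps}
A map $\Phi:Y\multimap\X$ on a seminormed space is \emph{upper hemicontinuous} (u.h.c.) if $y\mapsto\sup_{v\in\Phi(y)}\langle v,p\rangle$ is upper semicontinuous for each $p\in\X^*$. Upper semicontinuity into the norm or the weak topology implies this property. We need two known results.

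\begin{theorem}[\cite{Fa,Gl}]\label{kfg}
Let $\mathcal K$ be a nonempty compact convex subset of a Hausdorff locally convex space. Every map $\mathcal K\multimap\mathcal K$ with closed graph and nonempty convex values has a fixed point.
\end{theorem}

\begin{theorem}[Corollary 2.6, \cite{DRS}]\label{drs}
A bounded, uniformly integrable sequence $(f_n)$ in $\Lp^1(J;\X)$ is relatively weakly compact if $\{f_n(t):n\ge1\}$ is relatively weakly compact for a.e.\ $t$.
\end{theorem}

\subsection{Phase space}
Throughout, $\mathcal B$ is a seminormed space of functions $(-\infty,0]\to\X$ satisfying the following axiom, with a fixed constant $\Lambda$.
\begin{enumerate}
\item[(A)] If $x_0\in\mathcal B$ and $x|_J\in\PC(J;\X)$, then $x_t\in\mathcal B$ and
$\|x_t\|_{\mathcal B}\le\Lambda(\sup_{[0,t]}\|x\|+\|x_0\|_{\mathcal B})$ for $t\in J$. Moreover, $t\mapsto x_t$ is strongly measurable.
\end{enumerate}
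The measurability is not listed in \cite{AMD}. It is used there implicitly when selections of $\F$ are formed along a trajectory, and it holds in the weighted $\Lp^1$ phase spaces of that paper.

We fix $\phi\in\mathcal B$ and put $\E=\{z\in\PC(J;\X):z(0)=\phi(0)\}$. Elements of $\E$ are extended by $\phi$ to negative times. Thus $\|z_t-w_t\|_{\mathcal B}\le\Lambda\|z-w\|_{\PC}$ for $z,w\in\E$.

\subsection{Evolution families}
An \emph{evolution family} is a strongly continuous family of bounded operators $\U(t,s)$, $0\le s\le t\le T$, with $\U(s,s)=\mathrm I$ and $\U(t,r)\U(r,s)=\U(t,s)$. We suppose that for each $z\in\E$ the frozen equation $x'=\mathrm A(t,z_t)x$ is solved by an evolution family $\U_z$. The operators $\mathrm A$ enter only through the map $z\mapsto\U_z$.

\begin{Assumption}\label{asE}\
\begin{enumerate}
\item[(E1)] The operators $\U_z(t,s)$ are uniformly bounded. For each $s\in J$ and $h\in\X$, the functions $\U_z(\cdot,s)h$, $z\in\E$, are equicontinuous on $[s,T]$.
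\item[(E2)] For $s<t$, the set $\{\U_z(t,s)h:z\in\E,\ \|h\|\le1\}$ is relatively compact.
\item[(E3)] For $s<t$, the map $z\mapsto\U_z(t,s)$ is continuous in the operator norm.
\end{enumerate}
\end{Assumption}

These conditions force $\X$ to be separable, because the ranges of the compact operators $\U_z(T/n,0)$ have dense union. For $g\in\Lp^1(J;\X)$ we set $(\G_zg)(t)=\int_0^t\U_z(t,s)g(s)\dd s$.

\begin{lem}\label{compact}
Assume (E1)--(E3). Let $D\subset\X$ be compact, let $s\in J$, and let $\mathcal G\subset\Lp^1(J;\X)$ be bounded and uniformly integrable.
\begin{enumerate}
\item[(i)] The set $\{\U_z(\cdot,s)h:z\in\E,\ h\in D\}$ is relatively compact in $\mathrm C([s,T];\X)$.
\item[(ii)] The set $\{\G_zg:z\in\E,\ g\in\mathcal G\}$ is relatively compact in $\mathrm C(J;\X)$.
\item[(iii)] If $z^n\to z$ in $\E$, $h_n\to h$ in $\X$, and $g_n\in\mathcal G$ converge weakly to $g$, then $\U_{z^n}(\cdot,s)h_n\to\U_z(\cdot,s)h$ and $\G_{z^n}g_n\to\G_zg$ uniformly.
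\end{enumerate}
\end{lem}

\begin{proof}
Part (i) follows from (E1), (E2) and the Arzel\`a--Ascoli theorem.

For (ii), fix $n$ and put $t_i=iT/n$. By (E2), the vectors
\[
h_i=\U_z(t_{i+1},t_i)\int_{t_{i-1}}^{t_i}\U_z(t_i,s)g(s)\dd s,\qquad 1\le i\le n-1,
\]
stay in a compact set as $z$ and $g$ vary. By (i), the functions $\sum_i\one_{[t_{i+1},T]}(t)\U_z(t,t_{i+1})h_i$ form a totally bounded set for the supremum norm. Each of them differs from $(\G_zg)(t)$ by the integral of $\U_z(t,s)g(s)$ over an interval of length at most $2T/n$. This error tends to zero uniformly as $n\to\infty$, which proves (ii).

In view of (i) and (ii), it suffices in (iii) to prove weak convergence at each fixed $t$. For the first sequence this follows from (E3). For the second, $(\G_zg_n)(t)\rightharpoonup(\G_zg)(t)$, while
\[
\|(\G_{z^n}g_n-\G_zg_n)(t)\|\le\int_0^t\|\U_{z^n}(t,s)-\U_z(t,s)\|\,\|g_n(s)\|\dd s\to0
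\]
by (E3), Egorov's theorem and uniform integrability.
\end{proof}

\section{Existence of mild solution}\label{exist}

For $z\in\E$, $f\in\Lp^1(J;\X)$, $\eta\in\X^m$ and $u\in\Lp^2(J;\mathbb U)$, define
\begin{gather*}
\mathcal S(z,f,\eta,u)(t)=\U_z(t,0)\phi(0)+\G_z(\B u+f)(t)+\sum_{\tau_k<t}\U_z(t,\tau_k)\eta_k,\\
\NF(z)=\{f\in\Lp^1(J;\X):f(t)\in\F(t,z_t)\text{ a.e.}\},\qquad
I(z)=\bigl(I_k(z(\tau_k))\bigr)_{k=1}^m .
\end{gather*}
We also write $L_zu=(\G_z\B u)(T)$.

\begin{Def}
A function $x\in\E$ is a \emph{mild solution} of \eqref{sys} with control $u$ if $x=\mathcal S(x,f,I(x),u)$ for some $f\in\NF(x)$.
\end{Def}

The following hypotheses are those of \cite{AMD}.

\begin{Assumption}\label{asH}\
\begin{enumerate}
\item[(H1)] The operator $\B:\mathbb U\to\X$ is linear and bounded.
\item[(H2)] The values of $\F:J\times\mathcal B\multimap\X$ are nonempty, convex and weakly compact.
\item[(H3)] $\F(t,\cdot)$ is u.h.c.\ for a.e.\ $t$, and $\F(\cdot,\psi)$ has a measurable selection for each $\psi$.
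\item[(H4)] There is $\gamma\in\Lp^1(J)$ such that, for a.e.\ $t$, $\|v\|\le\gamma(t)$ for all $\psi\in\mathcal B$ and $v\in\F(t,\psi)$.
\item[(H5)] Each $I_k:\X\to\X$ is continuous, and $\|I_k(h)\|\le d_k$ for all $h\in\X$.
\end{enumerate}
\end{Assumption}

Assumptions \ref{asE} and \ref{asH} are in force in this section and the next.

\begin{lem}\label{nem}
The sets $\NF(z)$ are nonempty and convex. If $z^n\to z$ and $f_n\in\NF(z^n)$, then a subsequence of $(f_n)$ converges weakly to an element of $\NF(z)$.
\end{lem}

\begin{proof}
Suppose that $\psi_n(t)\to z_t$ in $\mathcal B$ and $f_n(t)\in\F(t,\psi_n(t))$ a.e., with $f_n$ measurable. For a.e.\ $t$,
\begin{equation}\label{support}
\limsup_n\langle f_n(t),p\rangle\le\sup_{v\in\F(t,z_t)}\langle v,p\rangle\quad\text{for all }p\in\X^*.
\end{equation}
The set $\F(t,z_t)$ is convex and weak$^*$ compact in $\X^{**}$. By separation, it contains every weak$^*$ cluster point of the bounded sequence $(f_n(t))$. Hence this sequence is relatively weakly compact in $\X$. By Theorem \ref{drs}, a subsequence of $(f_n)$ has a weak limit $f$. By Mazur's lemma, convex combinations of its tails converge to $f$ a.e., so \eqref{support} gives $f\in\NF(z)$.

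The choice $\psi_n(t)=z^n_t$ proves the second assertion. For nonemptiness, take simple functions $\psi_n$ converging a.e.\ to $t\mapsto z_t$; the selections $f_n$ then exist by (H3). Convexity is clear from (H2).
\end{proof}

Call $(z,f,\eta)$ \emph{admissible} if $z\in\E$, $\|f(t)\|\le\gamma(t)$ a.e., and $\|\eta_k\|\le d_k$ for all $k$. Let $\mathcal Z$ be the closure of the set of vectors $\mathcal S(z,f,\eta,0)(T)$ with $(z,f,\eta)$ admissible. It is compact by Lemma \ref{compact} and (E2), since $\tau_m<T$.

\begin{prop}\label{fixed}
Let $\mathbf u:\E\times\mathcal Z\to\Lp^2(J;\mathbb U)$ be continuous and bounded. Then there are $h\in\mathcal Z$ and a mild solution $x$ of \eqref{sys}, with control $u=\mathbf u(x,h)$, such that $x(T)=h+L_xu$.
\end{prop}

\begin{proof}
\textbf{Step (1):} \emph{A compact invariant set.}
Let $R$ be a bound for $\mathbf u$. Consider the functions $\mathcal S(z,f,\eta,u)$ with $(z,f,\eta)$ admissible and $\|u\|_{\Lp^2}\le R$. The corresponding functions $\B u+f$ form a bounded, uniformly integrable set. The value at $\tau_k$ involves $\eta_j$ only for $j<k$. So, by Lemma \ref{compact} and (E2), these values have a compact closed convex hull $D_k\subset\X$.

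Let $\mathcal K\subset\E$ be the closed convex hull of those functions for which $\eta_k\in I_k(D_k)$ for all $k$. The sets $I_k(D_k)$ are compact, so $\mathcal K$ is compact by Lemma \ref{compact}. Every $z\in\mathcal K$ satisfies $z(\tau_k)\in D_k$.

Let $\mathcal W$ be the closed convex hull of $\NF(\mathcal K)$. It is weakly compact by Lemma \ref{nem} and the theorems of Eberlein--\v Smulian and Krein. We give it the weak topology, which is metrizable on $\mathcal W$ because $\Lp^1(J;\X)$ is separable.

\smallskip\noindent\textbf{Step (2):} \emph{The fixed point.}
For $(z,f)\in\mathcal K\times\mathcal W$ the triple $(z,f,I(z))$ is admissible. Put
\[
h(z,f)=\mathcal S(z,f,I(z),0)(T),\qquad
\Theta(z,f)=\mathcal S\bigl(z,f,I(z),\mathbf u(z,h(z,f))\bigr).
\]
By Step (1), $\Theta$ takes values in $\mathcal K$. By Lemma \ref{compact}(iii), both $h$ and $\Theta$ are continuous. By Lemma \ref{nem}, the self-map $(z,f)\mapsto\{\Theta(z,f)\}\times\NF(z)$ of $\mathcal K\times\mathcal W$ has closed graph and nonempty convex values. Theorem \ref{kfg} yields a fixed point $(x,f)$. Then $x$ and $h=h(x,f)$ have the required properties.
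\end{proof}

A constant map $\mathbf u$ gives the existence result.

\begin{theorem}
Under (E1)--(E3) and (H1)--(H5), the inclusion \eqref{sys} has a mild solution for every $u\in\Lp^2(J;\mathbb U)$.
\end{theorem}

\section{Approximate controllability result for the quasilinear system}\label{ac}

The system \eqref{sys} is \emph{approximately controllable} if the values $x(T)$, taken over all controls and all corresponding mild solutions, are dense in $\X$.

\subsection{Linear control problem}
The frozen systems are subject to the following condition.

\begin{Assumption}\
\begin{enumerate}
\item[(H0)] For every $h\in\X$ and $\varepsilon>0$ there is $R>0$ such that, for each $z\in\E$, some control with $\|u\|_{\Lp^2}\le R$ satisfies $\|L_zu-h\|<\varepsilon$.
\end{enumerate}
\end{Assumption}

\begin{lem}\label{select}
Assume (H0). Let $D\subset\X$ be compact, $\varepsilon>0$, and $p_1,\dots,p_N\in\X^*$. There is a bounded continuous map $\mathbf w:\E\times D\to\Lp^2(J;\mathbb U)$ such that
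\[
\|L_z\mathbf w(z,h)-h\|<\varepsilon,\qquad\langle L_z\mathbf w(z,h)-h,p_i\rangle=0\quad(1\le i\le N).
\]
\end{lem}

\begin{proof}
We may assume that the $p_i$ are linearly independent. Choose $h_j\in\X$ with $\langle h_j,p_i\rangle=\delta_{ij}$, and enlarge $D$ to contain these vectors. Let $\Pi=\sum_j\langle\cdot,p_j\rangle h_j$ and $\mu=\sum_j\|p_j\|$. Take $\delta>0$ with $\delta\mu\|\Pi\|\le\frac12$.

Apply (H0) to a finite $\delta/2$-net of $D$. This gives $R$ such that each $(z,h)\in\E\times D$ admits a control $u$ with $\|u\|_{\Lp^2}\le R$ and $\|L_zu-h\|<\delta$. By Lemma \ref{compact}(iii), the same $u$ serves on a neighbourhood of $(z,h)$. A locally finite partition of unity on the metric space $\E\times D$ now gives a continuous map $\mathbf v$ with $\|\mathbf v\|_{\Lp^2}\le R$ and $\|L_z\mathbf v(z,h)-h\|<\delta$.

Put $Q_z=\sum_j\langle\cdot,p_j\rangle\mathbf v(z,h_j)$, so that $\|L_zQ_z-\Pi\|\le\delta\mu$. On $\Pi\X$, the operator $\Pi L_zQ_z$ is within $\frac12$ of the identity. Its inverse $M_z$ therefore has norm at most $2$ and is continuous in $z$. The map
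\[
\mathbf w(z,h)=\mathbf v(z,h)+Q_zM_z\Pi\bigl(h-L_z\mathbf v(z,h)\bigr)
\]
is bounded and continuous. It satisfies $\Pi(L_z\mathbf w-h)=0$ and
$\|L_z\mathbf w-h\|\le\delta+2\delta\|\Pi\|(\|\Pi\|+\delta\mu)$. It remains to take $\delta$ small.
\end{proof}

\subsection{Approximate controllability of the quasilinear system}

\begin{theorem}\label{main}
Let $\X$ and $\mathbb U$ be real Banach spaces, and assume (A), (E1)--(E3) and (H0)--(H5). For every $x_T\in\X$, $\varepsilon>0$ and $p_1,\dots,p_N\in\X^*$, there are a control $u\in\Lp^2(J;\mathbb U)$ and a corresponding mild solution $x$ of \eqref{sys} such that
\begin{equation}\label{goal}
\|x(T)-x_T\|<\varepsilon,\qquad\langle x(T)-x_T,p_i\rangle=0\quad(1\le i\le N).
\end{equation}
In particular, \eqref{sys} is approximately controllable.
\end{theorem}

\begin{proof}
Take $\mathbf w$ from Lemma \ref{select} with $D=x_T-\mathcal Z$. Apply Proposition \ref{fixed} to $\mathbf u(z,h)=\mathbf w(z,x_T-h)$. The resulting solution satisfies
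\[
x(T)-x_T=L_x\mathbf w(x,x_T-h)-(x_T-h),
\]
and \eqref{goal} follows.
\end{proof}

\begin{rem}
In the setting of \cite{AMD}, $\U_z=\U$ is a single evolution family, compact for $t>s$. Then (E1)--(E3) hold, and (H0) says that $L=L_z$ has dense range. The resolvent condition of \cite{AMD} requires that the solution of $\lambda v_\lambda+LL^*\mathcal J v_\lambda=\lambda h$ tend to zero as $\lambda\downarrow0$, where $\mathcal J$ is the duality map. Since $h-v_\lambda$ lies in the range of $L$, this implies (H0). Thus, for phase spaces satisfying (A), Theorem \ref{main} contains \cite[Theorem 4.9]{AMD}.
\end{rem}

\begin{rem}\label{uniformity}
It is not enough that every frozen system be controllable. In $\mathbb R^2$, consider $x_1'=(1+x_2^2)^{-1}x_2$, $x_2'=u$, and freeze the factor as $\alpha(t)=(1+z_2(t)^2)^{-1}$. Conditions (E1)--(E3) hold. The vectors $\U_z(T,t)\B=(\int_t^T\alpha,1)$ span $\mathbb R^2$, so each $L_z$ is onto. Nevertheless, $|x_1(T)-x_1(0)|\le T/2$ for every control.
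\end{rem}

\section{Linear control problem with measurable coefficients}\label{meas}

We now verify (H0) in one space dimension. Fix $0<a_0\le a_1$, $c_1\ge0$ and a nonempty open interval $\omega\subset(0,\pi)$. Consider
\begin{equation}\label{lin}
\partial_ty=\partial_\xi(a\,\partial_\xi y)+cy\quad\text{in }(0,T)\times(0,\pi),\qquad y(t,0)=y(t,\pi)=0,
\end{equation}
where $a(t,\xi)$ and $c(t,\xi)$ are real and measurable, with
\begin{equation}\label{bounds}
a_0\le a\le a_1,\qquad|c|\le c_1 .
\end{equation}
In this section $\|\cdot\|$ and $\|\cdot\|_\omega$ are the norms of $\Lp^2(0,\pi)$ and $\Lp^2(\omega)$. The constants $C$ depend only on $a_0,a_1,c_1,T$ and $|\omega|$.

The weak solutions of \eqref{lin} define an evolution family $P(t,s)$ on $\Lp^2(0,\pi)$. The adjoint $P(t,s)^*$ is the evolution operator of the equation with time-reversed coefficients. Hence every statement below also applies to adjoints. We use three standard facts.
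\begin{enumerate}
\item[(P1)] $\|P(t,s)\|\le e^{c_1(t-s)}$, and $\|P(t,s)h-h\|\le C\sqrt{t-s}\,\|h\|_{\mathrm H^1}$ for $h\in\mathrm H^1_0(0,\pi)$.
\item[(P2)] If coefficients $(a_n,c_n)$ satisfying \eqref{bounds} converge in measure to $(a,c)$, then the associated operators $P_n(t,s)$ converge strongly to $P(t,s)$.
\item[(P3)] $\|P(t,s)h\|_{\Lp^\infty}\le C(t-s)^{-1/4}\|h\|$. For each $\delta>0$, the solutions $P(\cdot,s)h$ with $\|h\|\le1$ are uniformly H\"older continuous on $[s+\delta,T]\times[0,\pi]$, uniformly over \eqref{bounds}.
\end{enumerate}
Fact (P1) follows from the energy estimates for $y$ and $y-h$. Fact (P2) follows from the energy estimate for $y_n-y$, whose right-hand side involves only the $\Lp^2$ norms of $(a_n-a)\partial_\xi y$ and $(c_n-c)y$. Fact (P3) is the De Giorgi--Nash theory; see \cite{Na} and \cite[Chapter III, \S\S8, 10]{LSU}.

\begin{theorem}\label{interp}
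There are $C>0$ and $\theta\in(0,1)$, depending only on $a_0,a_1,c_1,T$ and $|\omega|$, such that
\begin{equation}\label{hold}
\|P(t,s)h\|\le e^{C/(t-s)^3}\,\|P(t,s)h\|_\omega^{\theta}\,\|h\|^{1-\theta}
\end{equation}
for all measurable coefficients satisfying \eqref{bounds}, all $0\le s<t\le T$, and all $h\in\Lp^2(0,\pi)$.
\end{theorem}

By mollification and (P2), it suffices to prove this for coefficients that are smooth on $[0,T]\times[0,\pi]$. Multiplying solutions by $e^{-c_1t}$, we may also suppose that $-2c_1\le c\le0$. We make both assumptions until the proof is complete. The operators $P(t,s)$, $s<t$, are then compact contractions, and their ranges consist of smooth functions.

\subsection{Exterior powers}
Let $\Omega_n=\{0<\xi_1<\dots<\xi_n<\pi\}$. We identify the $n$th exterior power of $\Lp^2(0,\pi)$ isometrically with $\Lp^2(\Omega_n)$ by
\[
(g_1\wedge\dots\wedge g_n)(\xi_1,\dots,\xi_n)=\det[g_j(\xi_i)] .
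\]
A bounded operator $S$ induces the operator $S^{[n]}$ that sends $g_1\wedge\dots\wedge g_n$ to $Sg_1\wedge\dots\wedge Sg_n$. This construction respects products and adjoints. It turns multiplication by $\one_\I$ into multiplication by $\one_{\I^n}$.

Let $S$ be compact, with singular values $\sigma_1(S)\ge\sigma_2(S)\ge\cdots$. Then $\|S^{[n]}\|=\sigma_1(S)\cdots\sigma_n(S)$. The norm is attained at the exterior product of the \emph{first $n$ singular vectors}, by which we mean orthonormal eigenvectors of $S^*S$ for its $n$ largest eigenvalues.

The positivity in the next two lemmas is classical; see \cite{KM,GK}. We include the short proofs.

\begin{lem}\label{km}
For $W_0\in\Lp^2(\Omega_n)$, the function $W(t)=P(t,s)^{[n]}W_0$ is the weak solution of
\begin{equation}\label{big}
\partial_tW=\sum_{i=1}^n\partial_i\bigl(a(t,\xi_i)\partial_iW\bigr)+\sum_{i=1}^nc(t,\xi_i)W
\quad\text{in }\Omega_n,\qquad W|_{\partial\Omega_n}=0,
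\end{equation}
with $W(s)=W_0$. If $W_0\ge0$ and $W_0\ne0$, then for $t>s$ the function $W(t)$ is continuous and strictly positive in $\Omega_n$. Moreover,
\begin{equation}\label{upper}
\sigma_n(P(t,s))\le e^{-a_0n^2(t-s)/3}.
\end{equation}
\end{lem}

\begin{proof}
Suppose first that $W_0=g_1\wedge\dots\wedge g_n$ with $g_j\in\mathrm C_c^\infty(0,\pi)$. Then $W=\det[y_j(t,\xi_i)]$, where the $y_j$ are smooth solutions of \eqref{lin}. Differentiation gives the equation in \eqref{big}. On $\partial\Omega_n$, two rows coincide or one row is zero, so $W$ vanishes there. Such data span a dense subspace, and the first assertion follows by continuity.

Positivity follows from the weak maximum principle, interior regularity, and the strong maximum principle in the connected set $\Omega_n$.

Extend $W\in\mathrm H^1_0(\Omega_n)$ antisymmetrically to $(0,\pi)^n$ and expand it in products of sines. Only products with $n$ distinct frequencies occur, so
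\[
\|\nabla W\|^2\ge(1^2+\dots+n^2)\|W\|^2\ge\tfrac13n^3\|W\|^2 .
\]
The energy estimate for \eqref{big} now gives $\sigma_n^n\le\sigma_1\cdots\sigma_n\le e^{-a_0n^3(t-s)/3}$.
\end{proof}

\begin{lem}\label{pf}
Let $\I,\I'\subset(0,\pi)$ be nonempty open intervals, and let $s<t$. Let $S:\Lp^2(\I)\to\Lp^2(\I')$ be $\one_{\I'}P(t,s)$ or $\one_{\I'}P(t,s)^*$, with first singular vectors $g_1,\dots,g_n$, extended by zero. Let $P'$ be $P(t',s')$ or $P(t',s')^*$ for any $s'<t'$, and put $V=\operatorname{span}\{g_1,\dots,g_n\}$.
\begin{enumerate}
\item[(i)] For $g\in V\setminus\{0\}$, the function $P'g$ has fewer than $n$ zeros in $(0,\pi)$.
\item[(ii)] Given $0<\zeta_1<\dots<\zeta_{n-1}<\pi$, there is $g\in V\setminus\{0\}$ such that $P'g$ vanishes in $(0,\pi)$ exactly at these points and changes sign at each of them.
\end{enumerate}
\end{lem}

\begin{proof}
The unit vector $W=g_1\wedge\dots\wedge g_n$ maximizes $\|S^{[n]}W\|$. On the other hand,
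\[
\|S^{[n]}|W|\,\|^2-\|S^{[n]}W\|^2=4\langle S^{[n]}W^+,S^{[n]}W^-\rangle .
\]
By Lemma \ref{km}, the right-hand side is positive unless $W^+$ or $W^-$ vanishes. So $W$ has one sign. Applying Lemma \ref{km} again, we find that $\det[(P'g_j)(\xi_i)]$ has a constant strict sign in $\Omega_n$.

This proves (i). For (ii), evaluate the determinant at $(\xi,\zeta_1,\dots,\zeta_{n-1})$. As a function of $\xi$ it has the form $P'g$ with $g\in V$. For $\xi$ different from all $\zeta_i$, reordering the rows shows that it is nonzero and that its sign alternates as $\xi$ crosses each $\zeta_i$.
\end{proof}

\subsection{Lower bounds}
The following estimate is the counterpart of \eqref{upper}.

\begin{lem}\label{lower}
Let $\I\subset(0,\pi)$ be an open interval of length $\rho\le\min\{1,|\omega|\}$, and let $d=t-s>0$. For every $N\ge1$,
\[
\sigma_N\bigl(\one_\omega P(t,s)\one_\I\bigr)\ge\exp\Bigl[-C\Bigl(N^2d+\frac1{\rho d}\Bigr)\Bigr].
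\]
\end{lem}

\begin{proof}
We may take $s=0$. Put $n=2N$.

\smallskip\noindent\textbf{Step (1):} \emph{A moving test function.}
Let $(\alpha(\tau),\alpha(\tau)+\ell(\tau))$ be the interval whose endpoints move affinely from those of $\I$ to those of $\omega$ for $0\le\tau\le\rho d$. For $\rho d\le\tau\le d$, let it equal $\omega$. Then
\[
\int_0^d\ell^{-2}\dd\tau\le\frac d{|\omega|}+\frac d{|\omega|^2}.
\]
Fix $\chi\in\mathrm C_c^\infty(0,1)$ with $\chi\ge0$ and $\int\chi^2=1$, and define
\[
\chi_j(\tau,\xi)=\sqrt{\frac n\ell}\;\chi\Bigl(\frac{n(\xi-\alpha)}\ell-j+1\Bigr),\qquad
\Phi(\tau)=\prod_{j=1}^n\chi_j(\tau,\xi_j).
\]
The supports of the $\chi_j$ are disjoint and ordered. Hence $\Phi$ has compact support in $\Omega_n$, where it equals $\chi_1\wedge\dots\wedge\chi_n$. We have
\[
\int\Phi^2=1,\qquad\int|\nabla\Phi|^2=\frac{n^3}{\ell^2}\int|\chi'|^2,\qquad
\partial_\tau(\Phi^2)+\operatorname{div}(\Phi^2\mathbf V)=0,
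\]
where $\mathbf V$ has components $V_i=\alpha'+\ell'(\xi_i-\alpha)/\ell$. On the support of $\Phi$, we have $|V_i|\le\pi/(\rho d)$ for $\tau<\rho d$, and $V_i=0$ afterwards.

\smallskip\noindent\textbf{Step (2):} \emph{A logarithmic estimate.}
The function $W(\tau)=P(\tau,0)^{[n]}\Phi(0)$ is a smooth nonnegative solution of \eqref{big}. For $\varepsilon>0$, put $Z=\log(W+\varepsilon)$, and write $a^i=a(\tau,\xi_i)$. Then
\[
\partial_\tau Z\ge\sum_i\partial_i(a^i\partial_iZ)+\sum_ia^i(\partial_iZ)^2-2c_1n .
\]
Integration by parts and Young's inequality give
\begin{align*}
\frac{\mathrm d}{\mathrm d\tau}\int\Phi^2Z
&\ge\sum_i\int\Bigl(\Phi^2V_i\partial_iZ-2a^i\Phi\,\partial_i\Phi\,\partial_iZ+a^i\Phi^2(\partial_iZ)^2\Bigr)-2c_1n\\
&\ge-\frac1{2a_0}\int\Phi^2|\mathbf V|^2-2a_1\int|\nabla\Phi|^2-2c_1n .
\end{align*}
Set $A=n^2d+1/(\rho d)$. Integrating over $(0,d)$ and using Step (1), we obtain
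\[
\int\Phi(d)^2Z(d)\ge\int\Phi(0)^2\log\Phi(0)-CnA .
\]
The quantity $\int\Phi^2\log\Phi=\frac n2\log(n/\ell)+n\int\chi^2\log\chi$ does not increase with $\tau$, because $\ell$ does not decrease. Therefore, by Jensen's inequality,
\[
-CnA\le\int\Phi(d)^2\log\frac{W(d)+\varepsilon}{\Phi(d)}\le\log\int\Phi(d)\,(W(d)+\varepsilon).
\]

\smallskip\noindent\textbf{Step (3):} \emph{Passage to one singular value.}
Let $\varepsilon\to0$. The unit vectors $\Phi(0)$ and $\Phi(d)$ are supported in $\I^n$ and $\omega^n$, respectively. So the singular values of $\one_\omega P(d,0)\one_\I$ satisfy $\sigma_1\cdots\sigma_{2N}\ge e^{-2CNA}$. All of them are at most $1$, and the last $N$ factors are at most $\sigma_N$. Thus $\sigma_N^N\ge e^{-2CNA}$, which is the claim.
\end{proof}

\begin{lem}\label{few}
Suppose that $v\in\mathrm H^1_0(0,\pi)$ has fewer than $N$ zeros in $(0,\pi)$, and that $\|v'\|\le\nu\|v\|$. Then, with $d=t-s>0$,
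\[
\|P(t,s)v\|_\omega\ge\exp\Bigl[-C\Bigl(N^2d+\frac{1+\nu}d\Bigr)\Bigr]\|v\| .
\]
\end{lem}

\begin{proof}
Divide $(0,\pi)$ into equal intervals of length $\rho\le\min\{1,|\omega|,1/(2\nu)\}$, with $1/\rho\le C(1+\nu)$. On each such interval $\I$ we have $|v|\le\inf_\I|v|+\sqrt\rho\,\|v'\|_{\Lp^2(\I)}$. Squaring and summing gives
\[
\|v\|^2\le2\pi\max_\I\inf_\I|v|^2+2\rho^2\|v'\|^2\le2\pi\max_\I\inf_\I|v|^2+\tfrac12\|v\|^2 .
\]
We may therefore fix $\I$ on which $|v|\ge\|v\|/(2\sqrt\pi)$.

Let $\zeta_1<\dots<\zeta_{n-1}$ be the points where $v$ changes sign, so that $1\le n\le N$. Apply Lemma \ref{pf}(ii) to $S=\one_\I P(t,s)^*:\Lp^2(\omega)\to\Lp^2(\I)$ and $P'=P(t,s)^*$. It yields a unit vector $g\in\Lp^2(\omega)$, in the span of the first $n$ singular vectors of $S$, such that $w=P(t,s)^*g$ satisfies $vw\ge0$ on $(0,\pi)$. Then
\[
\|w\|_{\Lp^2(\I)}=\|Sg\|\ge\sigma_n(S)\ge\sigma_N(S),
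\]
and $\|w\|_{\Lp^\infty}\le Cd^{-1/4}$ by (P3). Consequently,
\[
\|P(t,s)v\|_\omega\ge\langle P(t,s)v,g\rangle=\int_0^\pi|v||w|
\ge\frac{\|v\|}{2\sqrt\pi}\cdot\frac{\|w\|^2_{\Lp^2(\I)}}{\|w\|_{\Lp^\infty}}
\ge\frac{d^{1/4}}C\,\sigma_N(S)^2\|v\| .
\]
The operator $S$ is the adjoint of the one in Lemma \ref{lower}, and $Cd^{-1/4}\le e^{C'/d}$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{interp}]
We may take $s=0$ and $\|h\|=1$. Write $y(t)=P(t,0)h$. If $y(t)=0$ there is nothing to prove, so let $\|y(t)\|=e^{-\lambda}$ with $\lambda\ge0$. Put $d=\kappa t$, where $\kappa\in(0,\frac14]$ will be fixed below. Let $N\ge1$ be any integer with
\begin{equation}\label{Nfirst}
a_0N^2t/3\ge\lambda+1 .
\end{equation}

\smallskip\noindent\textbf{Step (1):} \emph{Approximation by a solution with few zeros.}
Let $h_N$ be the orthogonal projection of $h$ onto the span of the first $N$ singular vectors of $P(t,0)$. Put $v(\tau)=P(\tau,0)h_N$. By \eqref{upper},
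\begin{equation}\label{tail}
\|y(t)-v(t)\|\le e^{-a_0N^2t/3}.
\end{equation}
Together with \eqref{Nfirst}, this gives
\[
e^{-\lambda-1}\le\|v(t)\|\le\|v(\tau)\|\le1\qquad(0\le\tau\le t).
\]
In particular $h_N\ne0$. By Lemma \ref{pf}(i), $v(\tau)$ has fewer than $N$ zeros in $(0,\pi)$ for each $\tau\in(0,t]$.

\smallskip\noindent\textbf{Step (2):} \emph{Observation of the approximation.}
The energy identity gives $\frac{\mathrm d}{\mathrm d\tau}\log\|v\|\le-a_0\|\partial_\xi v\|^2/\|v\|^2$. Hence there is $\tau\in[t-2d,t-d]$ with
\[
\|\partial_\xi v(\tau)\|\le\nu\|v(\tau)\|,\qquad\nu^2=\frac{\lambda+1}{a_0d}.
\]
Apply Lemma \ref{few} to $v(\tau)$ on $[\tau,t]$. Since $\nu/d\le\nu^2d+d^{-3}$ and $d\le T$, we obtain
\begin{equation}\label{lowv}
\|v(t)\|_\omega\ge e^{-H},\qquad H=C_1(N^2d+\lambda+d^{-3}).
\end{equation}
The constant $C_1\ge1$ is independent of $\kappa$, $N$, $t$ and $h$.

\smallskip\noindent\textbf{Step (3):} \emph{Choice of the parameters.}
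Fix $\kappa=\min\{\frac14,\frac{a_0}{6C_1}\}$. Let $N$ be the least positive integer with
\[
a_0N^2t/6\ge C_1(\lambda+d^{-3})+1 .
\]
Then $a_0N^2t/3\ge H+1$, and in particular \eqref{Nfirst} holds. By \eqref{tail} and \eqref{lowv},
\[
\|y(t)\|_\omega\ge(1-e^{-1})e^{-H}.
\]
The minimality of $N$ gives $N^2t\le C(\lambda+t^{-3})$. Hence, for some $C_2>1$,
\[
\|y(t)\|_\omega\ge e^{-C_2(\lambda+t^{-3})}=e^{-C_2/t^3}\|y(t)\|^{C_2}.
\]
This is \eqref{hold} with $\theta=1/C_2$.
\end{proof}

\subsection{Controllability}
We return to measurable coefficients satisfying \eqref{bounds}. For $u\in\Lp^2(J;\Lp^2(\omega))$, put $Lu=\int_0^TP(T,t)\one_\omega u(t)\dd t$. Then $(L^*p)(t)=\one_\omega P(T,t)^*p$.

\begin{cor}\label{unif}
For every $h\in\Lp^2(0,\pi)$ and $\varepsilon>0$ there is $R>0$ such that, for all coefficients satisfying \eqref{bounds}, some $u$ with $\|u\|_{\Lp^2}\le R$ satisfies $\|Lu-h\|<\varepsilon$.
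\end{cor}

\begin{proof}
By density we may assume $h\in\mathrm H^1_0(0,\pi)$. By (P1), there is $\delta\in(0,T/2)$, independent of the coefficients, such that $\|P(T,t)h-h\|\le\varepsilon/4$ for $T-2\delta\le t\le T$. Let $\|p\|=1$ and $T-2\delta<t<T-\delta$. Theorem \ref{interp} for the adjoint and Young's inequality give
\[
\langle h,p\rangle\le\frac\varepsilon4+\|h\|\,\|P(T,t)^*p\|
\le\frac\varepsilon4+\|h\|e^{C/\delta^3}\|P(T,t)^*p\|_\omega^\theta
\le\frac\varepsilon2+R'\|P(T,t)^*p\|_\omega ,
\]
with $R'$ independent of $p$, $t$ and the coefficients. Averaging in $t$, we get $\langle h,p\rangle\le\varepsilon/2+R\|L^*p\|$ with $R=R'/\sqrt\delta$. By the separation theorem, the distance from $h$ to the convex set $\{Lu:\|u\|_{\Lp^2}\le R\}$ is at most $\varepsilon/2$.
\end{proof}

The next corollary follows by the telescoping method; see, for instance, \cite{PW}.

\begin{cor}\label{obs}
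For all coefficients satisfying \eqref{bounds} and every $h\in\Lp^2(0,\pi)$, there is a control with $\|u\|_{\Lp^2}\le C\|h\|$ and $P(T,0)h+Lu=0$.
\end{cor}

\begin{proof}
By duality and time reversal, it suffices to prove $\|y(T)\|\le C\int_0^T\|y\|_\omega\dd t$ for the solutions of \eqref{lin}. We may assume $c\le0$, so that $\|y(t)\|$ is nonincreasing.

Let $0\le s<s+d\le T$. Apply \eqref{hold} between $s$ and $t\in(s+d/2,s+d)$. Use the inequality $X^\theta Y^{1-\theta}\le\varepsilon Y+\varepsilon^{1-1/\theta}X$ with $\varepsilon=e^{-1/d^3}$, and average in $t$. For a constant $A>0$, this gives
\[
e^{-A/d^3}\|y(s+d)\|-e^{-(A+1)/d^3}\|y(s)\|\le\int_s^{s+d}\|y\|_\omega\dd t .
\]
Let $q^3=A/(A+1)$, and sum these inequalities over the intervals $[Tq^{j+1},Tq^j]$, $j\ge0$. The left-hand sides telescope to $e^{-A/(T(1-q))^3}\|y(T)\|$.
\end{proof}

\section{Application}\label{app}

Let $\X=\Lp^2(0,\pi)$, $\mathbb U=\Lp^2(\omega)$ and $r>0$. Consider
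\begin{equation}\label{pde}
\left\{
\begin{aligned}
&\partial_ty\in\partial_\xi\bigl(a(t,\xi,y,y(t-r,\xi))\,\partial_\xi y\bigr)+c(t,\xi,y,y(t-r,\xi))\,y+\one_\omega u+\F(t,y_t),\\
&y(t,0)=y(t,\pi)=0,\qquad\Delta y|_{t=\tau_k}=I_k(y(\tau_k)),\qquad y_0=\phi,
\end{aligned}\right.
\end{equation}
where $y_t$ again denotes the history. For $z\in\E$, put $a^z(t,\xi)=a(t,\xi,z(t)(\xi),z(t-r)(\xi))$, and define $c^z$ in the same way. Let $\U_z$ be the evolution family of \eqref{lin} with the coefficients $a^z,c^z$. By Duhamel's formula, the mild solutions of \eqref{pde} are its usual weak solutions between the impulse times.

\begin{theorem}\label{main1d}
Let $a,c:J\times(0,\pi)\times\mathbb R^2\to\mathbb R$ be measurable in the first two variables, continuous in the last two, and satisfy \eqref{bounds}. Assume (A) and (H2)--(H5), and let $\phi\in\mathcal B$ be strongly measurable on $[-r,0]$. Then, for every $T>0$ and every nonempty open interval $\omega\subset(0,\pi)$, the inclusion \eqref{pde} has a mild solution for each control and is approximately controllable in $\Lp^2(0,\pi)$. More precisely, \eqref{goal} can be achieved for all $x_T$, $\varepsilon$ and $p_1,\dots,p_N$.
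\end{theorem}

\begin{proof}
\textbf{Step 1:} \emph{Evolution families.}
By (P1) and the density of $\mathrm H^1_0$, the operators $\U_z(t,s)$ are uniformly bounded, and $\U_z(t,s)h\to h$ as $t\downarrow s$, uniformly in $z$. Together with (P3), this gives (E1) and (E2).

Let $z^n\to z$ in $\E$. Then $a^{z^n}\to a^z$ and $c^{z^n}\to c^z$ in measure. Put $D_n=\U_{z^n}(t,s)-\U_z(t,s)$ for fixed $s<t$. By (P2), $D_n^*\to0$ strongly, so $D_nh_n\rightharpoonup0$ for every bounded sequence $(h_n)$. By (E2), this convergence is in norm. Hence $\|D_n\|\to0$, which is (E3).

\smallskip\noindent\textbf{Step 2:} \emph{Approximate controllability.}
Condition (H1) is clear. All the pairs $(a^z,c^z)$ satisfy \eqref{bounds}, so Corollary \ref{unif} gives (H0). The assertions follow from Proposition \ref{fixed} and Theorem \ref{main}.
\end{proof}

\begin{cor}\label{null}
In the setting of Theorem \ref{main1d}, suppose that $\F=\{0\}$ and $I_k=0$ for all $k$. Then there are a control with $\|u\|_{\Lp^2}\le C\|\phi(0)\|$ and a corresponding solution of \eqref{pde} with $y(T)=0$. The constant $C$ depends only on $a_0,a_1,c_1,T$ and $|\omega|$.
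\end{cor}

\begin{proof}
Let $R=C\|\phi(0)\|$, with $C$ from Corollary \ref{obs}. As in Lemma \ref{select}, a partition of unity gives continuous maps $\mathbf u_n$ on $\E$ with
\[
\|\mathbf u_n(z)\|_{\Lp^2}\le R,\qquad\|\U_z(T,0)\phi(0)+L_z\mathbf u_n(z)\|<1/n .
\]
Proposition \ref{fixed} yields solutions $x^n$ with controls $u_n=\mathbf u_n(x^n)$ and $\|x^n(T)\|<1/n$. By Lemma \ref{compact}(i) and (ii), along a subsequence $x^n\to x$ in $\E$ and $u_n\rightharpoonup u$ in $\Lp^2$. By part (iii) of that lemma, $x$ is a solution with control $u$. Clearly $x(T)=0$.
\end{proof}

\begin{rem}
The restriction on the dimension is not merely technical. In dimensions three and higher, a uniformly elliptic operator in divergence form with H\"older coefficients can have a compactly supported eigenfunction \cite{Fi}. Approximate controllability from a region outside its support then fails.
\end{rem}

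Theorem \ref{main} also applies in higher dimensions and in non-reflexive spaces, as the following example shows.

\begin{Ex}
Let $\mathrm A_0$ generate a compact $\mathrm C_0$-semigroup $S(\cdot)$ on a Banach space, and let $(\mathrm A_0,\B)$ be approximately controllable in time $a_0T$. Take $\mathrm A(t,\psi)=\alpha(t,\psi)\mathrm A_0$, where $\alpha:J\times\mathcal B\to[a_0,a_1]$ is measurable in $t$ and continuous in $\psi$. Then
\[
\U_z(t,s)=S\Bigl(\int_s^t\alpha(\tau,z_\tau)\dd\tau\Bigr).
\]
Conditions (E1)--(E3) follow from the compactness and norm continuity of $S$ on $(0,\infty)$.

Given $v\in\Lp^2(0,a_0T;\mathbb U)$, extended by zero, put $u(t)=\alpha(t,z_t)\,v\bigl(\int_t^T\alpha(\tau,z_\tau)\dd\tau\bigr)$. A change of variables gives
\[
L_zu=\int_0^{a_0T}S(\tau)\B v(\tau)\dd\tau,\qquad\|u\|_{\Lp^2}\le\sqrt{a_1}\,\|v\|_{\Lp^2}.
\]
So (H0) holds, and \eqref{sys} is approximately controllable under (H1)--(H5). In particular, the prescribed H\"older coefficient $a(t)$ in the example of \cite{AMD} may be replaced by such a function of the history.
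\end{Ex}

\section{Conclusions}
We extended the approximate controllability theorem of \cite{AMD} to history-dependent principal operators in arbitrary Banach spaces, under uniform compactness and controllability assumptions on the frozen systems and continuity in the frozen trajectory. For scalar, uniformly parabolic Dirichlet operators in divergence form on an interval, we proved the controllability assumption using only the bounds \eqref{bounds}. This gave controllability of the quasilinear problem \eqref{pde} for data of any size. The bounds on $\F$ and $I_k$ are the same as in \cite{AMD}. We do not claim that the power $(t-s)^{-3}$ in \eqref{hold} is optimal.

\end{document}
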